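# Absence of aliasing for sparse Legendre expansions and Gegenbauer expansions of noninteger order

Claude

*Autonomous unpublished manuscript*

We show that an $M$-sparse Legendre expansion is determined by $\mathcal O(M^4)$ samples on a fixed sine grid near zero, however large its degree is. More generally, let $H\neq0$ be a linear combination of $M$ Gegenbauer polynomials with arbitrary degrees and with noninteger orders in $(0,A]$. Then $H(\sin t)$ cannot vanish at $B_0M^3(M+A)$ or more equally spaced points of $[-\frac\pi4,\frac\pi4]$, where $B_0$ is an absolute constant. For every positive integer order this is false. For Legendre expansions on such a fixed sine grid, errors in the samples are amplified by at most a power of the degree, with an exponent depending on the grid.

*Key words and phrases*: sparse Legendre expansions, sparse Gegenbauer expansions, sparse interpolation, aliasing, Nyquist condition, zeros in arithmetic progression, Voorhoeve index.

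*AMS Subject Classifications*: 65D05, 33C45, 41A05, 30C15, 94A20.

## 1 Introduction

This paper asks whether a degree bound is needed to identify a sparse Legendre expansion from its values on the sine grid
$$x_k:=\sin\frac{k\pi}{2N-1}\qquad(k=-L,\ldots,L).\tag{1.1}$$

Potts and Tasche [15] use this grid to reconstruct sparse Legendre and Gegenbauer expansions of degree at most $2N-1$. They approximate the weighted polynomials near zero by cosines and apply a Prony-like method. For cosines a degree bound is the unavoidable Nyquist condition: the sum $T_n+T_{n+4N-2}$ of two Chebyshev polynomials vanishes on the whole grid. Legendre polynomials come arbitrarily close to this behavior (Example 6.2).

A degree bound also enters the $\ell_1$ method of Rauhut and Ward [16] and the sublinear algorithms of Hu, Iwen, and Kim [5] and of Gilbert, Gu, Ré, Rudra, and Wootters [4]. In all three, the number of samples grows with the bound. Uniqueness without a degree bound is known for other data. Peter, Plonka, and Roşca [14] and Peter and Plonka [13] use derivative values. Nodes beyond $1$ can be used by Obrechkoff's rule of signs (see [3], and [8] for the Chebyshev basis). Further, $2M$ generic nodes suffice, because only countably many determinants have to be nonzero. These arguments apply to Chebyshev polynomials as well, so they cannot settle the question for the grid (1.1).

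We prove that for noninteger order, and only then, the degree bound can be dropped. If $L$ is at least a constant multiple of $M^4$ and $N>2L$, then the samples at (1.1) distinguish all $M$-sparse Legendre expansions. Thus the error of the cosine approximation, which is a perturbation in [15], carries enough information to separate all aliases.

The general result is Theorem 5.1. It holds for all nodes $\sin t_k$ with equally spaced $t_k\in[-\frac\pi4,\frac\pi4]$, uniformly in the step size. Each term may have its own unknown noninteger order below a given bound. For Legendre expansions of degree at most $d$ on a fixed grid (1.1), Theorem 5.3 adds that only $\mathcal O(\log d)$ digits are lost. We know of no earlier result of either kind. Both concern the information contained in the samples; we do not give a fast algorithm.

The key idea is to split each polynomial exactly into two waves and to multiply each wave by an exponential which equals $1$ on the grid. This produces an analytic function $G$ with the same samples as the expansion, but with frequencies below the Nyquist limit. We show that $G\not\equiv0$ for noninteger orders, and that $G$ has fewer zeros than there are nodes.

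The zero count uses the complex Rolle theorem of Voorhoeve [18] (see also [6]) and elimination by Wronskians as in [19, 7]. Its uniformity in the degrees comes from an estimate of the type called Taylor domination [1]. A related phenomenon appears in the work of Binyamini, Kiro, Kozma, and Pila [2]. They remove the oscillation from Hankel functions to show that algebraic relations between zeros of one fixed Bessel function are rare, apart from the trigonometric case.

The paper is organized as follows. Section 2 describes the splitting. Section 3 proves the linear independence of the modulated waves, and Section 4 counts the zeros of their sums. The uniqueness and stability theorems follow in Section 5. Section 6 contains examples which show the limits of the results.

## 2 Properties of Gegenbauer polynomials

Let $\alpha>0$ and $n\in\mathbb N_0$, and let $C_n^{(\alpha)}$ be the Gegenbauer polynomial of degree $n$ and order $\alpha$. The Legendre polynomials are $P_n=C_n^{(1/2)}$. By [17, Sections 4.7 and 4.9], the function
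$$Y(\theta):=C_n^{(\alpha)}(\cos\theta)=\sum_{k=0}^ng_k\,g_{n-k}\,e^{i(2k-n)\theta},\qquad g_k:=\frac{(\alpha)_k}{k!},\tag{2.1}$$
satisfies
$$Y''+2\alpha\cot\theta\;Y'+n(n+2\alpha)\,Y=0.\tag{2.2}$$

We work in the strip $S:=\{\theta\in\mathbb C;\ 0<\operatorname{Re}\theta<\pi\}$ and use the variables $y:=e^{2i\theta}$ and $w:=y/(y-1)$. In $S$ we have $\operatorname{Re}\sin\theta>0$ and $w\notin[1,\infty)$. Further,
$$w=\frac{e^{i\theta}}{2i\sin\theta},\qquad\cot\theta=i\,(2w-1),\qquad\frac{dw}{d\theta}=2i\,w\,(1-w).\tag{2.3}$$
With the Gauss hypergeometric function $F$, we define two holomorphic functions in $S$ by
$$\Phi^+(\theta):=\gamma\,\frac{e^{i(n+\alpha)\theta-i\pi\alpha/2}}{(2\sin\theta)^{\alpha}}\,F(\alpha,1-\alpha;n+\alpha+1;w),\qquad\Phi^-(\theta):=\overline{\Phi^+(\bar\theta)},\tag{2.4}$$
where $\gamma:=\frac{\Gamma(n+2\alpha)}{\Gamma(\alpha)\,\Gamma(n+\alpha+1)}$. The series of Stieltjes states that
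$$Y=\Phi^++\Phi^-\tag{2.5}$$
for $0<\alpha<1$ and $\frac\pi6<\theta<\frac{5\pi}6$, see [17, Section 8.21] or [12, Section 18.15]. By analytic continuation, (2.5) holds for all $\alpha>0$ and $\theta\in S$.

For $\operatorname{Im}\theta>0$, Pfaff's transformation gives
$$\Phi^+(\theta)=\gamma\,e^{-i\pi\alpha}\,e^{i(n+2\alpha)\theta}\,F(\alpha,n+2\alpha;n+\alpha+1;y).\tag{2.6}$$
Inserting this series shows that $\Phi^+$ solves (2.2), and hence so does $\Phi^-$.

By (2.1), (2.5), and (2.6), each of $\Phi^\pm$ is a convergent series of exponentials $e^{i\rho\theta}$ with real $\rho$, both in the upper and in the lower half of $S$. The exponents of $\Phi^\pm$ satisfy
$$\rho\ge\pm n\quad\text{in the upper half},\qquad\rho\le\pm n\quad\text{in the lower half}.\tag{2.7}$$

**Lemma 2.1** *There is a closed path in $\mathbb C\setminus\pi\mathbb Z$, starting in $S$ and independent of $n$ and $\alpha$, along which $\Phi^\pm$ continues analytically to*
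$$\Phi^\pm\mp(1-e^{2\pi i\alpha})^2\,Y.$$

*Proof.* Put $\sigma:=e^{2\pi i\alpha}$. Formula (2.6) extends $\Phi^+$ to the upper half-plane, and reflection extends $\Phi^-$ to the lower half-plane. There we have $\Phi^\pm(\theta+\pi)=(-1)^n\sigma^{\pm1}\Phi^\pm(\theta)$. Since $Y(\theta+\pi)=(-1)^nY(\theta)$, it follows from (2.5) that
$$Y=\sigma^{-m}\Phi^++\sigma^m\Phi^-\quad\text{on }I_m:=(m\pi,(m+1)\pi).$$
Thus a loop which descends through $I_m$ and ascends through $I_0$ takes $\Phi^+$ to $(\sigma^m-\sigma^{2m})Y+\sigma^{2m}\Phi^+$. The loop with $m=1$, followed by the loop with $m=-1$, yields
$$(\sigma-\sigma^2)Y+\sigma^2\big((\sigma^{-1}-\sigma^{-2})Y+\sigma^{-2}\Phi^+\big)=\Phi^+-(1-\sigma)^2Y.$$
The assertion for $\Phi^-$ follows from (2.5). ■

From now on, $Y_j$ and $\Phi_j^\pm$ denote these functions for a degree $n_j$ and an order $\alpha_j>0$.

## 3 Linear independence of modulated waves

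Modulated Gegenbauer polynomials $e^{i\mu_j\theta}Y_j$ can be linearly dependent, as the three-term recurrence shows. For noninteger orders, however, a short relation cannot connect distant modulations.

**Lemma 3.1** *Let $\alpha_j\notin\mathbb N$ and $\mu_j\in\mathbb R$ $(j=1,\ldots,s)$. Assume that the functions $e^{i\mu_j\theta}Y_j$ are linearly dependent, while every proper subfamily is independent. Then $|\mu_j-\mu_l|\le8s^3$ for all $j,l$.*

*Proof.* 1. The frequencies of $e^{i\mu_j\theta}Y_j$ lie in $\mu_j-n_j+2\mathbb Z$. By minimality, these classes coincide. After a common shift of all $\mu_j$, we may therefore assume that
$$a_j:=\tfrac12(\mu_j-n_j),\qquad b_j:=\tfrac12(\mu_j+n_j)$$
are integers. We introduce the meromorphic functions
$$u_j(z):=\frac{\Gamma(z-a_j+\alpha_j)\,\Gamma(b_j-z+\alpha_j)}{\Gamma(z-a_j+1)\,\Gamma(b_j-z+1)}.$$
Since $\alpha_j\notin\mathbb Z$, the function $u_j$ is holomorphic at every integer $k$, and $u_j(k)\ne0$ exactly for $a_j\le k\le b_j$. By (2.1), the coefficient of $e^{2ik\theta}$ in $e^{i\mu_j\theta}Y_j$ is $u_j(k)/\Gamma(\alpha_j)^2$. Hence
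$$\sum_{j=1}^sc_j\,u_j(k)=0\qquad(k\in\mathbb Z)\tag{3.1}$$
with all $c_j\neq0$, and every proper subfamily of the sequences $(u_j(k))_{k\in\mathbb Z}$ is independent.

2. Let $a:=\min_ja_j$ and suppose that $\max_ja_j>a+4s^3$. Divide the integers of $(a,a+4s^3]$ into $2s$ blocks of $2s^2$ consecutive integers. At most $2s-1$ of the numbers $a_j,b_j$ exceed $a$, so some block $I$ contains none of them.

Let $J:=\{j;\ I\subset[a_j,b_j]\}$ and $r:=|J|$. Some interval $[a_j,b_j]$ lies to the right of $I$, so $r<s$. If $J$ were empty, then (3.1) would split into two relations, supported to the left and to the right of $I$. Thus $r\ge1$ and
$$\sum_{j\in J}c_j\,u_j(k)=0\qquad(k\in I).\tag{3.2}$$

3. We have $u_j(z+1)=u_j(z)\,p_j(z)/q_j(z)$ with
$$p_j(z):=(z-a_j+\alpha_j)(b_j-z),\qquad q_j(z):=(z-a_j+1)(b_j-z-1+\alpha_j).$$
Therefore the Casorati determinant has the form
$$\det\big(u_j(z+m)\big)_{j\in J,\ 0\le m<r}=\Delta(z)\prod_{j\in J}\frac{u_j(z)}{q_j(z)\cdots q_j(z+r-2)}$$
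with a polynomial $\Delta$ of degree at most $2r(r-1)$. If $k,\ldots,k+r-1\in I$, then the product is finite and nonzero at $z=k$, and (3.2) gives $\Delta(k)=0$. These are $2s^2-r+1>2r(r-1)$ zeros. Hence the determinant vanishes identically.

4. Choose a smallest nonempty subset of $J$ whose Casorati determinant vanishes identically, say $\{1,\ldots,l\}$. Then $l\ge2$, and there are meromorphic functions $\pi_j$ with
$$u_l(z+m)=\sum_{j<l}\pi_j(z)\,u_j(z+m)\qquad(m=0,\ldots,l-1).$$
Compare equation $m+1$ at $z$ with equation $m$ at $z+1$. Since the Casorati determinant of $u_1,\ldots,u_{l-1}$ is not identically zero, we obtain $\pi_j(z+1)=\pi_j(z)$.

Now multiply the equation with $m=0$ by a power of $e^{2\pi iz}-1$ such that its coefficients are holomorphic at $0$ and do not all vanish there. By periodicity, evaluation at the integers gives a nontrivial relation with constant coefficients between $l<s$ of the sequences. This contradicts step 1.

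Thus the $a_j$ differ by at most $4s^3$. Replacing $\theta$ by $-\theta$ gives the same bound for the $b_j$, and $\mu_j=a_j+b_j$. ■

**Theorem 3.2** *Let $Y_1,\ldots,Y_M$ be linearly independent and of noninteger orders. Let $\Omega>64M^3$ and $\ell_j^\pm\in\mathbb Z$. Then the $2M$ functions $e^{i\ell_j^\pm\Omega\theta}\,\Phi_j^\pm$ are linearly independent in $S$.*

*Proof.* First, any family of at most $2M$ functions $e^{i\ell\Omega\theta}Y_j$ with distinct pairs $(\ell,j)$, $\ell\in\mathbb Z$, is independent. Indeed, by Lemma 3.1 all members of a minimal dependent subfamily would have the same $\ell$, contrary to the independence of the $Y_j$.

Now assume that
$$\sum_{j=1}^M\big(c_j^+e^{i\ell_j^+\Omega\theta}\Phi_j^++c_j^-e^{i\ell_j^-\Omega\theta}\Phi_j^-\big)=0.\tag{3.3}$$
We continue (3.3) along the path of Lemma 2.1 and subtract. This gives
$$\sum_{j=1}^M(1-e^{2\pi i\alpha_j})^2\big(c_j^+e^{i\ell_j^+\Omega\theta}-c_j^-e^{i\ell_j^-\Omega\theta}\big)Y_j=0.$$
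Hence $c_j^+=c_j^-=0$ if $\ell_j^+\ne\ell_j^-$, and $c_j^+=c_j^-$ otherwise. By (2.5), relation (3.3) becomes $\sum_jc_j^+e^{i\ell_j^+\Omega\theta}Y_j=0$. So all coefficients vanish. ■

## 4 Zeros of sums of modulated waves

Fix $\xi\in[\frac\pi4,\frac{3\pi}4]$. For a meromorphic function $f\not\equiv0$ in $S$, let
$$V(f):=\int_0^\infty\Big|\operatorname{Re}\frac{f'}{f}(\xi+i\tau)\Big|\,d\tau.$$
If $f$ has no zeros or poles on the half-line $\xi+i\,[0,\infty)$, this is the total variation of $\arg f$ along it.

On the half-line, $y$ runs through a radius of the unit disk with $\operatorname{Re}y\le0$. Hence $w$ runs through an arc of length at most $1$ in the disk $|w|\le2^{-1/2}$. The argument of a linear function of $y$ varies by at most $\pi$ on a radius. Since $V(fg^{\pm1})\le V(f)+V(g)$, we obtain
$$V(e^{i\mu\theta})=0,\qquad V\big((\sin\theta)^\beta\big)\le\pi|\beta|,\qquad V\big(p(w)\big)\le2\pi\deg p\tag{4.1}$$
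for real $\mu,\beta$ and complex polynomials $p\neq0$.

If $f$ and $f'$ have no zeros or poles on the half-line, then Voorhoeve's inequality [18] states that
$$V(f)\le V(f')+\pi.\tag{4.2}$$
To see this, put $\varphi:=\arg(f'/f)$. Then $|f'/f|\cos\varphi=\frac d{d\tau}\arg f=\frac d{d\tau}\arg f'-\frac{d\varphi}{d\tau}$. Multiply by $\operatorname{sgn}\cos\varphi$ and integrate. The last term contributes an increment of $\arcsin(\sin\varphi)$, which has modulus at most $\pi$.

The next lemma is the reason why our bounds do not depend on the degrees.

**Lemma 4.1** *Let $r\in\mathbb N$, $0<\alpha\le r$, $c\ge1$, and $F(w):=F(\alpha,1-\alpha;c;w)$. Let $p,q$ be complex polynomials of degree at most $r$ such that $v(w):=p(w)F(w)+q(w)\,wF'(w)\not\equiv0$. Then $V(v(w))\le B_1r$ with an absolute constant $B_1$.*

*Proof.* 1. Write $F=\sum_ka_kw^k$ and $v=\sum_kv_kw^k$. For $m\ge0$ and $0\le l\le r$ we have
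$$a_{m+l}=b_m\,(\alpha+m)_l\,(1-\alpha+m)_l\,(m+l+1)_{r-l}\,(c+m+l)_{r-l},\qquad b_m:=\frac{(\alpha)_m(1-\alpha)_m}{(m+r)!\,(c)_{m+r}}.$$
Consequently $v_{r+m}=b_m\,\Pi(m)$ with a polynomial $\Pi$ of degree at most $D:=2r+1$. Moreover,
$$|b_{m+1}|=\frac{(m+\alpha)\,|m+1-\alpha|}{(m+r+1)(m+r+c)}\,|b_m|\le|b_m|.$$
At an integer $m>D$, the $j$th Lagrange polynomial for the nodes $0,\ldots,D$ has modulus at most $\binom Dj\binom mD$. With $v^*:=\max_{k\le r+D}|v_k|$, it follows that
$$|v_{r+m}|\le\binom mD\sum_{j=0}^D\binom Dj\,|b_j\,\Pi(j)|\le2^D\binom mD\,v^*\qquad(m>D).$$
Summation gives $|v(w)|\le20^{D+1}v^*$ for $|w|\le0.9$. By Cauchy's inequality, there is a point $w_0$ with $|w_0|=0.01$ and $|v(w_0)|\ge100^{-(r+D)}v^*$. Thus
$$\log\big|v(w)/v(w_0)\big|\le\mathcal O(r)\qquad(|w-w_0|\le0.89)$$
with an absolute constant.

2. By Jensen's inequality, $v$ has $\mathcal O(r)$ zeros $\zeta$ with $|\zeta-w_0|\le0.8$, counted with multiplicity. By the standard consequence of the Borel–Carathéodory inequality [11, Lemma 6.3],
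$$\frac{v'(w)}{v(w)}=\sum_\zeta\frac1{w-\zeta}+\mathcal O(r)\qquad(|w-w_0|\le0.72).$$
The last disk contains the arc traced by $w$. Each $\zeta$ contributes at most $2\pi$ to $V(v(w))$ by (4.1), and the remainder contributes $\mathcal O(r)$. ■

**Theorem 4.2** *Let $0<\alpha_j\le A$, $n_j\in\mathbb N_0$, and $\mu_j\in\mathbb R$ $(j=1,\ldots,s)$. Let $G\not\equiv0$ be a linear combination of the functions $e^{i\mu_j\theta}\Phi_j^\pm$. Then for every $\xi\in[\frac\pi4,\frac{3\pi}4]$,*
$$V(G)\le B:=B_2\,s^2(s+A)\tag{4.3}$$
*with an absolute constant $B_2$.*

*Proof.* 1. Put $f_{2j-1}:=e^{i\mu_j\theta}\Phi_j^+$ and $f_{2j}:=e^{i\mu_j\theta}Y_j$. Then $G$ lies in the span of $f_1,\ldots,f_{2s}$. We assume first that the $2s$ leading exponents $\mu_j+n_j+2\alpha_j$ and $\mu_j-n_j$ are distinct. Then the $f_k$ are independent, and the Wronskians $W_k:=W(f_1,\ldots,f_k)$ do not vanish identically. Let $W_0:=1$.

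By (2.2) and (2.3), the functions $f_{2j-1}$ and $f_{2j}$ solve the same monic second order equation, whose coefficients are polynomials in $w$ of degree at most $1$. By (2.3) and induction, both satisfy
$$f^{(m)}=p_{j,m}(w)\,f+q_{j,m}(w)\,f'$$
with polynomials of degree at most $m$. Inserting this into the Wronskians, we obtain
$$W_{2j}=p(w)\prod_{l\le j}W(f_{2l-1},f_{2l}),\qquad W_{2j-1}=\big(\tilde p(w)f_{2j-1}+\tilde q(w)f_{2j-1}'\big)\prod_{l<j}W(f_{2l-1},f_{2l})$$
with polynomials $p,\tilde p,\tilde q$ of degree at most $2s^2$. By Abel's formula, $W(f_{2l-1},f_{2l})$ is a constant multiple of $e^{2i\mu_l\theta}(\sin\theta)^{-2\alpha_l}$.

Together with (2.3) and (2.4), this shows that
$$W_k=e^{i\rho\theta}(\sin\theta)^{-\beta}\,v(w)$$
with real $\rho$ and $0\le\beta\le2sA$. Here $v$ is either a polynomial of degree at most $2s^2$, or a function as in Lemma 4.1 with $r=2s^2+\lceil A\rceil$. Hence
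$$V(W_k)=\mathcal O\big(s\,(s+A)\big).\tag{4.4}$$

2. Let $G_k:=W(f_1,\ldots,f_k,G)$, so that $G_0=G$ and $G_{2s}\equiv0$. Jacobi's identity for Wronskians reads
$$\Big(\frac{G_{k-1}}{W_k}\Big)'=\frac{W_{k-1}\,G_k}{W_k^2}.$$
Let $l$ be the first index with $G_l\equiv0$. Then $G_{l-1}$ is a constant multiple of $W_l$. For all but countably many $\xi$, none of $W_1,\ldots,W_l,G_0,\ldots,G_{l-1}$ vanishes on the half-line. For these $\xi$, inequality (4.2) yields
$$V(G_{k-1})\le V(G_k)+3V(W_k)+V(W_{k-1})+\pi\qquad(1\le k<l).$$
Summing and using (4.4), we obtain (4.3).

3. By Fatou's lemma, (4.3) extends to the remaining $\xi$. If some leading exponents coincide, we perturb the $\mu_j$, keep the coefficients of $G$ fixed, and apply Fatou's lemma again. ■

In each half of $S$, such a function $G$ is a series of exponentials whose exponents lie in finitely many one-sided progressions of step $2$. Let $\rho_{\rm up}(G)$ be the smallest exponent which occurs in the upper half. Let $\rho_{\rm low}(G)$ be the largest exponent which occurs in the lower half.

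**Corollary 4.3** *Let $G$ and $B$ be as in Theorem 4.2. Let $\frac\pi4\le a<b\le\frac{3\pi}4$, and assume that $G$ has no zeros on the lines $\operatorname{Re}\theta=a$ and $\operatorname{Re}\theta=b$. Then the number $Z$ of zeros of $G$ between these lines satisfies*
$$2\pi Z\le\big(\rho_{\rm low}(G)-\rho_{\rm up}(G)\big)(b-a)+4B.\tag{4.5}$$

*Proof.* We apply the argument principle to the rectangle $[a,b]+i\,[-T,T]$. As $T\to\infty$, the function $G'/G$ tends uniformly to $i\rho_{\rm up}(G)$ on the upper side and to $i\rho_{\rm low}(G)$ on the lower side. Each half of a vertical side contributes at most $B$, by Theorem 4.2 applied to $G(\theta)$ and to $\overline{G(\bar\theta)}$. ■

## 5 Sparse interpolation without a degree bound

### 5.1 Uniqueness for Gegenbauer expansions

**Theorem 5.1** *There is an absolute constant $B_0\ge1$ with the following property. Let*
$$H(x)=\sum_{j=1}^Mc_j\,C_{n_j}^{(\alpha_j)}(x)\qquad\big(c_j\in\mathbb C,\ n_j\in\mathbb N_0,\ \alpha_j\in(0,A]\setminus\mathbb N\big).\tag{5.1}$$
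*Let $t_1,\ldots,t_K$ be distinct, equally spaced points of $[-\frac\pi4,\frac\pi4]$, where $K\ge B_0M^3(M+A)$. If $H(\sin t_k)=0$ for $k=1,\ldots,K$, then $H$ is the zero polynomial.*

*Proof.* 1. Assume that $H\neq0$. After decreasing $M$, we may assume that the polynomials in (5.1) are linearly independent. We write the nodes as $\cos\theta_k$ with
$$\theta_k=\theta_1+(k-1)h\in[\tfrac\pi4,\tfrac{3\pi}4],\qquad h>0.$$
Put $\Omega:=2\pi/h\ge4(K-1)$ and $E(\theta):=e^{i\Omega(\theta-\theta_1)}$. Then $E(\theta_k)=1$ for all $k$. Let $B$ be the number in (4.3) for $s=2M$. We choose $B_0$ so large that the assumption on $K$ implies
$$\Omega>64M^3,\qquad K>2M(B+2).\tag{5.2}$$

2. The numbers $\pm n_j$ give at most $2M$ points of the circle $\mathbb R/\Omega\mathbb Z$, so they leave a gap of length at least $\Omega/(2M)$. Hence there are $\rho_0\in[0,\Omega)$ and integers $\ell_j^\pm$ such that
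$$\rho_0\le m_j^\pm:=\pm n_j+\ell_j^\pm\Omega\le\rho_0+\Big(1-\frac1{2M}\Big)\Omega.\tag{5.3}$$
By Theorem 3.2, the $2M$ functions $\Psi_j^\pm:=E^{\ell_j^\pm}\Phi_j^\pm$ are linearly independent. By (2.7) and (5.3), every nontrivial linear combination $\tilde G$ of them satisfies
$$\rho_{\rm up}(\tilde G)\ge\rho_0,\qquad\rho_{\rm low}(\tilde G)\le\rho_0+\Big(1-\frac1{2M}\Big)\Omega.\tag{5.4}$$
In particular, this holds for
$$G:=\sum_{j=1}^Mc_j\,(\Psi_j^++\Psi_j^-)\not\equiv0.$$
By (2.5), we have $G(\theta_k)=H(\cos\theta_k)$ for all $k$.

3. Choose $a\in(\theta_1,\theta_1+\frac h2)$ and $b\in(\theta_K-\frac h2,\theta_K)$ such that $G$ has no zeros on the corresponding vertical lines. From (4.5), (5.4), and (5.2) we obtain
$$Z\le\Big(1-\frac1{2M}\Big)K+B<K-2.$$
Therefore $G$ has no zero in at least one of the $K-2$ disjoint strips
$$|\operatorname{Re}\theta-\theta_k|<\tfrac h2\qquad(k=2,\ldots,K-1).\tag{5.5}$$
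For this $k$ we have $H(\cos\theta_k)=G(\theta_k)\ne0$. ■

**Corollary 5.2** *Let $L\ge8B_0M^3(M+A)$ and $N>2L$. Two polynomials of the form* (5.1) *which agree on the grid* (1.1) *are equal. In particular, if $L\ge16B_0M^4$ and $N>2L$, these samples determine the degrees and coefficients of every Legendre expansion with at most $M$ terms.*

*Proof.* The $2L+1$ points $\frac{k\pi}{2N-1}$ lie in $[-\frac\pi4,\frac\pi4]$. Apply Theorem 5.1 to the difference, which has at most $2M$ terms. ■

### 5.2 Stability for Legendre expansions

The proof above gives a whole strip without zeros. This allows us to bound the corresponding sample from below. We need the following transcendence measure of Mahler [9] (see also [10]). For each $m\in\mathbb N$ there is a constant $\nu(m)$ such that
$$|p(\pi)|\ge X^{-\nu(m)}\tag{5.6}$$
for all $X\ge2$ and all nonzero integer polynomials $p$ of degree at most $m$ with coefficients bounded by $X$.

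**Theorem 5.3** *Let $L\ge B_0M^4$ and $N>2L$. There is a constant $\kappa$, depending only on $N$, such that*
$$\max_{|k|\le L}\Big|\sum_{j=1}^Mc_j\,P_{n_j}(x_k)\Big|\ge d^{-\kappa}\,\max_j|c_j|$$
*for all $d\ge2$, all distinct degrees $n_1,\ldots,n_M\le d$, and all $c_j\in\mathbb C$.*

*Proof.* We assume that $\max_j|c_j|=1$ and keep the notation of the proof of Theorem 5.1, with $K=2L+1$ and all $\alpha_j=A=\frac12$. Since $M\le L<N$, all implied constants below depend only on $N$.

1. Put $z:=e^{i\theta}$. Then $\Omega=4N-2$ and $E=-z^\Omega$, and the $m_j^\pm$ are integers in $[0,2\Omega)$. For $n=n_j$ we have
$$g_n=4^{-n}\binom{2n}n,\qquad\gamma=\frac1{\pi\,(n+\frac12)\,g_n}.$$
Both numbers lie between $d^{-\mathcal O(1)}$ and $1$. Let $F_n(z):=F(\frac12,n+1;n+\frac32;z^2)$. By (2.1), (2.5), and (2.6), in the upper half of $S$ the functions $\Psi_j^+$ and $\Psi_j^-$ are equal, up to sign, to
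$$i\gamma\,z^{m_j^++1}F_n(z)\qquad\text{and}\qquad g_n\,z^{m_j^-}\Big(\sum_{l=0}^n\frac{g_l\,g_{n-l}}{g_n}\,z^{2l}+\frac{i\gamma}{g_n}\,z^{2n+1}F_n(z)\Big).\tag{5.7}$$
These are power series in $z$ with coefficients of modulus at most $2$.

We apply (4.5) with $b-a\ge1$ to an arbitrary nontrivial combination $\tilde G$ of the $\Psi_j^\pm$. From $Z\ge0$ and (5.4) it follows that
$$\rho_{\rm up}(\tilde G)\le R:=\lceil2\Omega+4B\rceil.$$
Hence the matrix of the coefficients of $z^0,\ldots,z^R$ in the $2M$ series (5.7) has rank $2M$.

2. Divide the columns of this matrix by the respective factors $\gamma$ and $g_n$. Then every entry has the form $u+v/\pi$ with Gaussian rationals $u,v$ whose numerators and denominators are at most $d^{\mathcal O(1)}$. Indeed, the relevant quotients $g_{n-l}/g_n$ and coefficients of $F_n$ are products of $\mathcal O(R)$ fractions with numerators and denominators of size $\mathcal O(d)$. The number $\gamma/g_n\in\mathbb Q/\pi$ occurs only if $2n+1\le R$.

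Thus a nonzero minor of order $2M$ is a polynomial in $1/\pi$ of degree at most $M$, with Gaussian rational coefficients of the same kind. We clear denominators and apply (5.6) to its real or imaginary part. It follows that the minor has modulus at least $d^{-\mathcal O(1)}$. By Cramer's rule, one of the first $R+1$ coefficients of $G$ has modulus at least $d^{-\mathcal O(1)}$.

3. As a function of $z$, $G$ is holomorphic in the unit disk and bounded by $8M$ for $|z|\le\frac12$. By step 2 and Cauchy's inequality, $|G|\ge d^{-\mathcal O(1)}$ at some point of the circle $|z|=\frac38$.

Let $k$ be the index of a strip (5.5) without zeros. We apply the two-constants theorem in the disk $|z|<\frac12$, slit along the segment $[\frac18,\frac14]\,e^{i\theta_k}$. On the circle $|z|=\frac38$, the harmonic measure of the slit is bounded below by a positive absolute constant. Therefore
$$|G(\theta_k+i\tau)|\ge d^{-\mathcal O(1)}\quad\text{for some }\tau\in[\log4,\log8].\tag{5.8}$$

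4. Consider the rectangle $|\operatorname{Re}\theta-\theta_k|<\frac h2$, $|\operatorname{Im}\theta|<3$. There $w$ stays in a fixed compact subset of $\mathbb C\setminus[1,\infty)$. By Euler's integral, $F(\frac12,\frac12;n+\frac32;w)$ is the mean of $(1-uw)^{-1/2}$ with respect to a probability measure on $0\le u\le1$. Hence it is bounded uniformly in $n$. Now (2.4) and $0\le m_j^\pm<2\Omega$ give $|G|<\Lambda$ in the rectangle, with a constant $\Lambda$ depending only on $N$.

Since $G$ has no zeros there, $\log(\Lambda/|G|)$ is a positive harmonic function. Harnack's inequality and (5.8) yield
$$\log\frac{\Lambda}{|G(\theta_k)|}\le\mathcal O(1)\,\log\frac{\Lambda}{|G(\theta_k+i\tau)|}=\mathcal O(\log d).$$
As $G(\theta_k)$ is one of the samples, the proof is complete. ■

**Remark 5.4** Let $L\ge16B_0M^4$ and $N>2L$. Suppose that the samples of an $M$-sparse Legendre expansion of degree at most $d$ are known up to an error $\varepsilon$. By Theorem 5.3, every such expansion which fits the data up to $\varepsilon$ has the correct coefficient vector up to $2d^\kappa\varepsilon$ in the maximum norm. Thus a larger degree calls for more digits, but not for more samples or a finer grid. □

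## 6 Examples

The first two examples show that the noninteger orders in Theorem 5.1 and the power of $d$ in Theorem 5.3 are both necessary.

**Example 6.1** Let $\alpha\in\mathbb N$, and let $N$ be arbitrary. The hypergeometric series in (2.4) is then a real polynomial in $w$ of degree $\alpha-1$. Take the degrees $n=(8N-4)\,l$ for $l=0,\ldots,\alpha$ and the angles $\theta_k=\frac\pi2-\frac{k\pi}{2N-1}$ for $|k|<N$. Since $e^{in\theta_k}=1$, formulas (2.4) and (2.5) show that the $\alpha+1$ vectors $(C_n^{(\alpha)}(x_k))_{|k|<N}$ lie in the span of the $\alpha$ vectors
$$\Big(\frac{\cos[(\alpha+m)(\theta_k-\frac\pi2)]}{(2\sin\theta_k)^{\alpha+m}}\Big)_{|k|<N}\qquad(m=0,\ldots,\alpha-1).$$
So a nonzero expansion with at most $\alpha+1$ terms vanishes on the complete sine grid.

Together with Corollary 5.2, this gives a dichotomy for each fixed order $\alpha>0$. For every $M$ there is a grid (1.1) which determines all $M$-sparse expansions of order $\alpha$ if and only if $\alpha\notin\mathbb N$. □

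**Example 6.2** Let $L_n:=\sqrt{2n+1}\,P_n$ be the normed Legendre polynomials. By (2.4) and (2.5),
$$L_n(\cos\theta)=\frac2{\sqrt{\pi\sin\theta}}\,\cos\Big[\Big(n+\frac12\Big)\theta-\frac\pi4\Big]+\mathcal O(n^{-1})$$
uniformly on $[\frac\pi4,\frac{3\pi}4]$. Hence $L_n+L_{n+4N-2}=\mathcal O(n^{-1})$ on the grid (1.1) if $N>2L$. So no stability estimate independent of the degree holds, even in the orthonormal basis. In Theorem 5.3, necessarily $\kappa\ge\frac32$ for $M\ge2$. □

**Example 6.3** The function $T_m(\cos\theta)$ has at least $\lfloor m/2\rfloor$ equally spaced zeros in $[\frac\pi4,\frac{3\pi}4]$. By Theorem 5.1, the number $M$ of nonzero Legendre coefficients of any nonzero polynomial multiple of $T_m$ satisfies
$$B_0\,M^3\big(M+\tfrac12\big)>\lfloor m/2\rfloor.$$
Thus no polynomial factor, whatever its degree, reduces the Legendre sparsity of $T_m$ below a constant multiple of $m^{1/4}$. □

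**Remark 6.4** We have not computed $B_0$ or $\kappa$. Fewer than $2M$ samples never determine all $M$-sparse Legendre expansions, since any $2M$ sample vectors are then dependent. We do not know whether $\mathcal O(M)$ samples suffice in Corollary 5.2, or whether the degrees can be found substantially faster than by exhaustive search. □
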